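# A SHORT PROOF OF THE STRONG GLOBAL CONVERGENCE OF THE DHS CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong, He, Kong and Li proved that their DHS conjugate gradient method with the Wolfe line search satisfies $\lim_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a simpler, self-contained proof. One orthogonal decomposition of the search direction bounds its angle with the negative gradient, and the Wolfe conditions then give the limit directly. Neither a bound on the length of the direction nor the Zoutendijk condition is used. The proof covers all admissible parameters. It requires only that, on the initial level set, the objective be bounded below and its gradient be uniformly continuous.

**Keywords:** conjugate gradient method; orthogonal decomposition; sufficient descent condition; strong global convergence; Wolfe line search

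**2010 MR Subject Classification:** 90C30; 65K10

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. Norms are Euclidean, and we write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

A conjugate gradient (CG) method for (1.1) produces the points

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\tag{1.2}$$

where the direction $d_k$ combines $-g_k$ with data from the preceding step. Throughout, the steplength $\alpha_k>0$ obeys the Wolfe conditions

$$f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$

with fixed $0<\rho<\sigma<1$. Strong global convergence means that the whole sequence $\|g_k\|$ tends to zero.

Many CG methods are designed to descend whatever the line search. Zhang, Zhou and Li [1] achieved this by adding to $-g_k$ two terms whose sum is orthogonal to $g_k$. Narushima, Yabe and Ford [2] gave a general family of such directions. Dong, He, Kong and Li [3] introduced the three-term DHS method and proved its strong global convergence for a bounded level set and a Lipschitz gradient [3, Theorem 3.3]. For another CG method, Li, Ni and Zhang [4] obtained strong convergence without a Lipschitz condition.

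The argument in [3] is the only earlier proof for the DHS method that we know. It has four parts: a sufficient descent lemma, a bound $\|d_k\|\le\bar c\|g_k\|$ obtained by estimating the two coefficients separately, the Zoutendijk theorem (quoted without proof), and a comparison of series. The same scheme remains in use for other restarted methods; see, for example, [5].

Here one identity replaces the first two parts. It shows that $d_k$ stays within a fixed acute angle of $-g_k$, after which no series or quoted theorem is needed. The tools are not new. The cancellation in the identity is that of [1, 2], the inequality $\|\bar y_{k-1}\|\le2\|y_{k-1}\|$ below is also used in [3], and the passage from an angle bound to convergence is the classical argument of Wolfe [6] (see also Fletcher [7, Section 2.5]). Our contribution is to observe that the DHS direction has this orthogonal form. All steps are proved below.

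Section 2 recalls the method and bounds the angle, and Section 3 proves convergence. Since the algorithm is unchanged, we refer to [3] for numerical experiments.

## 2 The DHS Method and Its Properties

The DHS method modifies a method of Yao, Wei and Huang [8], from which it inherits the vector

$$\bar y_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}.\tag{2.1}$$

Fix $\lambda>1$ and $\varepsilon_1>0$. If $k\ge2$ and

$$d_{k-1}^Ty_{k-1}>\varepsilon_1\|d_{k-1}\|\,\|y_{k-1}\|,\tag{2.2}$$

the method sets $D_k=\max\{d_{k-1}^Ty_{k-1},\ \lambda|g_k^Td_{k-1}|\}$, which is positive, and takes

$$d_k=-g_k+\frac{g_k^T\bar y_{k-1}}{D_k}\,d_{k-1}+\frac{g_k^Td_{k-1}}{D_k}\,\frac{\|g_k\|}{\|g_{k-1}\|}\,g_{k-1}.\tag{2.3}$$

**Algorithm 2.1** (DHS method [3])

**Step 1** Given $x_1\in\mathbb R^n$, $\lambda>1$, $\varepsilon_1>0$ and $0<\rho<\sigma<1$, put $k=1$.

**Step 2** Stop if $g_k=0$. If $k\ge2$ and (2.2) holds, define $d_k$ by (2.3). Otherwise put $d_k=-g_k$.

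**Step 3** Take any $\alpha_k>0$ satisfying (1.3) and (1.4).

**Step 4** Form $x_{k+1}$ by (1.2), increase $k$ by one and return to Step 2.

The following lemma contains all that we need to know about the directions.

**Lemma 2.1** Whatever the steplengths, every direction of Algorithm 2.1 is nonzero and satisfies

$$-g_k^Td_k\ge\delta\|g_k\|\,\|d_k\|,\tag{2.4}$$

where $\delta>0$ depends only on $\lambda$ and $\varepsilon_1$.

**Proof** If $d_k=-g_k$, any $\delta\le1$ will do. So suppose that (2.2) and (2.3) hold, and write $g,p,y,z,D$ for $g_k,d_{k-1},y_{k-1},\bar y_{k-1},D_k$. By (2.1), the last term of (2.3) equals $(g^Tp)(g-z)/D$. Hence

$$d_k=-ag+w,\qquad a=1-\frac{g^Tp}{D},\qquad w=\frac{(g^Tz)\,p-(g^Tp)\,z}{D}.\tag{2.5}$$

Here $g^Tw=0$, and $a\ge1-1/\lambda>0$ because $D\ge\lambda|g^Tp|$.

Since $\|z-y\|=\bigl|\|g_{k-1}\|-\|g_k\|\bigr|\le\|y\|$, we have $\|z\|\le2\|y\|$. By (2.2), we also have $D>\varepsilon_1\|p\|\,\|y\|$. Therefore

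$$\|w\|\le\frac{2\|g\|\,\|p\|\,\|z\|}{D}\le\frac4{\varepsilon_1}\|g\|.$$

Thus $d_k\ne0$, and its angle $\theta$ with $-g$ is acute, with

$$\tan\theta=\frac{\|w\|}{a\|g\|}\le M:=\frac{4}{\varepsilon_1(1-1/\lambda)}.$$

This gives (2.4) with $\delta=(1+M^2)^{-1/2}$. ∎

**Remark 2.1** The sufficient descent condition of [3] can be read off (2.5), since $g_k^Td_k=-a\|g_k\|^2\le-(1-1/\lambda)\|g_k\|^2$. The case $d_k=-g_k$ corresponds to $a=1$ and $w=0$.

## 3 Convergence Analysis

Let $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$. We work under the following hypothesis.

**Assumption 3.1** On $\Omega$, the function $f$ is bounded below and its gradient is uniformly continuous.

In [3], $\Omega$ is assumed to be bounded and the gradient to be Lipschitz continuous near $\Omega$. These hypotheses imply Assumption 3.1. In fact the first alone suffices: it makes the closed set $\Omega$ compact, and $f$ and $g$ are continuous. The next theorem therefore contains [3, Theorem 3.3].

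**Theorem 3.1** Under Assumption 3.1, Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with

$$\lim_{k\to\infty}\|g_k\|=0.\tag{3.1}$$

**Proof** Suppose that the algorithm does not stop. Condition (1.4) gives $\|y_k\|\,\|d_k\|\ge y_k^Td_k\ge-(1-\sigma)g_k^Td_k$. Inserting (2.4) into (1.3) and into this inequality, we get

$$f_k-f_{k+1}\ge\rho\delta\|g_k\|\,\|s_k\|,\qquad\|y_k\|\ge(1-\sigma)\delta\|g_k\|.\tag{3.2}$$

In particular $f_k$ decreases, so all iterates lie in $\Omega$. As $f$ is bounded below there, $f_k-f_{k+1}\to0$.

If (3.1) fails, then $\|g_k\|\ge\gamma>0$ along some subsequence. Along it, the first inequality in (3.2) forces $s_k\to0$, and uniform continuity gives $y_k=g(x_k+s_k)-g(x_k)\to0$. This contradicts the second inequality in (3.2). ∎

**Remark 3.1** In [3], Step 2 stops as soon as $\|g_k\|<\varepsilon$ for a tolerance $\varepsilon>0$. Under Assumption 3.1, Theorem 3.1 shows that this happens after finitely many steps.

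**Remark 3.2** The proof in [3] also gives $\sum_k\|g_k\|^2<\infty$ for a Lipschitz gradient, and this is not lost. Suppose, in addition to Assumption 3.1, that the gradient has Lipschitz constant $L$ on $\Omega$. Then $\|y_k\|\le L\|s_k\|$, so (3.2) yields $\rho(1-\sigma)\delta^2\|g_k\|^2\le L(f_k-f_{k+1})$. Summing over $k$, we obtain

$$\sum_{k}\|g_k\|^2\le\frac{L\,(f_1-\inf_\Omega f)}{\rho(1-\sigma)\delta^2}.$$
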